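\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\psp}{p_{\mathrm{sp}}}
\newcommand{\pgl}{p_{\mathrm{gl}}}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{Quadratic Overparametrization Suffices for a Favorable\\ Loss Landscape with Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weight decay changes the loss landscape of a neural network, and it is unclear how much width is then needed for most local minima to be global. For two-layer ReLU networks with $n$ data points in dimension $d$, Boursier, Bowditch, Englert and Lazi\'c counted local minima by activation regions and showed that width $m\gtrsim\min(n^d,2^n)$ is enough. We prove that for inputs in general position, $m\gtrsim n^2$ is enough: almost every region whose closure contains a local minimum contains a global minimum and no spurious one. An example with obtuse data shows that this is optimal up to logarithmic factors. For almost all inputs, $m\gtrsim n$ already confines spurious local minima to a negligible fraction of all regions. Exponential width is needed for a different property, namely that most regions contain a global minimum. We determine its worst-case threshold in every dimension $d\ge2$, including the leading constant.
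\end{abstract}

\section{Introduction}

Training losses of ReLU networks have spurious local minima, and widening the network does not always remove them. One can still hope that they become rare. To give this a meaning, \citet{karhadkar} proposed to count activation regions, which are the finitely many cones of parameters on which every neuron keeps the same behavior on the training set.

\citet{bbel} carried this program over to the $\ell_2$-regularized loss. They call a landscape favorable when spurious local minima are a negligible part of all local minima. Their main theorem establishes favorability at width $m=\Omega(\min(n^d,2^n)\log(n/\varepsilon))$, by showing that the closures of almost all cones then contain a global minimum. They also show that for orthogonal data, this last property fails at subexponential widths.

This leaves open whether favorability itself needs exponential width. A cone without a global minimum need not contain a spurious one, because its best point may lie on a wall beyond which the loss keeps decreasing. We show that this is the typical situation, and that the width needed for favorability is polynomial.

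\paragraph{Contributions.}
Section~\ref{sec:setting} fixes the setting. In Section~\ref{sec:upper}, we prove for inputs in general position that $m=\Omega(n^2\log(n/\varepsilon))$ makes all but an $\varepsilon$ fraction of the local minima global, in the sense of counting cones. The result allows any dimension, labels and regularization parameter, and it includes non-differentiable local minima and minimal norm interpolation. Section~\ref{sec:lower} gives a dataset on which almost all local minima are still spurious at widths of order $n^2/\log n$. Section~\ref{sec:all} turns to fractions of all cones. There we prove a lower bound that matches the argument of \citet{bbel} in every dimension $d\ge2$, and a bound on the number of local minima that holds for arbitrary data.

\section{Related work}

\paragraph{Loss landscape through activation patterns.}
Without regularization, \citet{karhadkar} use the rank of the Jacobian to exclude differentiable spurious critical points from most regions. With weight decay a full rank Jacobian no longer implies optimality, so that method does not apply. The closest work to ours is \citet{bbel}, whose theorem we recall in Section~\ref{sec:upper}. We know of no later improvement of their width requirement. \citet{eshima} study how the global minima depend on the scaling of hyperparameters. \citet{zimmermann} construct spurious minima of a teacher--student loss that persist at every width from three on.

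\paragraph{Convex reformulations and dual certificates.}
Training inside one cone is a convex problem \citep{pilanci,wang22}, whose solutions are described by \citet{mishkin23}. This yields descent paths and connectivity of the global minima \citep{wang22,kim25}, but does not count local minima. \citet{haeffele} showed that a local minimum of the regularized loss with a zero neuron is global. For Gaussian inputs with $n\asymp d$, \citet{kim24} prove that randomly sampled activation patterns reach the optimal loss up to a factor $\mathcal O(\sqrt{\log n})$. \citet{delgrande} use the fact that a dual certificate attains its maximum at most once inside each activation region to bound the sparsity of global minimizers. We use a related uniqueness property for local maxima. Our proofs also borrow the sample compression argument of \citet{littlestone}, and the extremal argument behind Lov\'asz's colorful Helly theorem \citep[see][]{barany}.

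\section{Setting}\label{sec:setting}

A network $\theta=(w_i,a_i)_{i\in[m]}\in\R^{m\times(d+1)}$ computes $f_\theta(x)=\sum_i a_i\sigma(w_i^\top x)$, where $\sigma(z)=\max(0,z)$. The inputs $x_1,\dots,x_n$ are the rows of $X\in\R^{n\times d}$, and $y\in\R^n$ holds the labels. For $\lambda>0$ we study
\begin{gather}
\min_\theta\ \tfrac1n\|f_\theta(X)-y\|^2+\lambda\|\theta\|^2, \tag{Reg-$\lambda$}\label{eq:reg}\\
\min_\theta\ \|\theta\|^2\quad\text{s.t.}\quad f_\theta(X)=y. \tag{min-norm}\label{eq:mn}
\end{gather}
Every theorem below holds for each of the two problems, where \eqref{eq:mn} is assumed feasible. A \emph{local minimum} is a feasible point that is optimal among the feasible points of some neighborhood in $\R^{m\times(d+1)}$. It is \emph{spurious} if it is not global.

The \emph{pattern} of $w\in\R^d$ is the set $\{k\mid x_k^\top w\ge0\}$. The \emph{type} of a neuron $(w,a)$ is the pair $(u,s)$, where $u$ is the pattern of $w$, and $s=+1$ if $a\ge0$ and $s=-1$ otherwise. Let $q$ be the number of types that occur. For a sequence of types $A=(u_i,s_i)_{i\in[m]}$, the \emph{activation cone} $\cC^A$ is the set of networks whose $i$-th neuron has type $A_i$ for each $i$. These are the cones of \citet{bbel}, and $q^m$ of them are non-empty. We call $\cC^A$ \emph{occupied} if its closure $\bar\cC^A$ contains a local minimum. All local minima in one closed cone have the same loss (Lemma~\ref{lem:convex}), so counting occupied cones is a way of counting local minima.

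\subsection{Notations}
Norms are Euclidean, $\one_u\in\{0,1\}^n$ is the indicator of $u\subseteq[n]$, and $\one=\one_{[n]}$. A hypothesis $m=\Omega(g)$ means $m\ge Cg$ for a suitable universal constant $C$. In informal statements, $\gtrsim$ also hides logarithms. We write $\pgl$ (respectively $\psp$) for the fraction of non-empty cones whose closure contains a global minimum (respectively a spurious local minimum). Finally,
\[
N(j,b)=2\sum_{i=0}^{b-1}\binom{j-1}{i}.
\]
By \citet{cover}, $j$ hyperplanes through the origin of $\R^b$ create at most $N(j,b)$ regions, with equality in general position.

\section{Quadratic overparametrization and favorable loss landscape}\label{sec:upper}

\citet[Theorem~1]{bbel} prove the following for any data. If $m=\Omega(\min(n^d,2^n)\log(n/\varepsilon))$, then for all but an $\varepsilon$ fraction of non-empty cones, $\bar\cC^A$ contains a global minimum and the problem restricted to $\bar\cC^A$ has no spurious local minimum. Since such cones are occupied, it follows that all but an $\varepsilon$ fraction of the occupied cones contain only global minima. Our main theorem reaches this conclusion at polynomial width, under a standard condition on the inputs.

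\begin{assumption}\label{ass:gp}
The inputs are in general position: any $\min(n,d)$ of them are linearly independent.
\end{assumption}

\begin{thm}\label{thm:main}
Let $\varepsilon\in(0,\frac12]$ and let Assumption~\ref{ass:gp} hold. If $m=\Omega\big(n^2\log(\frac n\varepsilon)\big)$, then for any labels and any $\lambda>0$, all but at most an $\varepsilon$ fraction of the occupied cones $\cC^A$ satisfy both:
\begin{enumerate}[(i)]
\item $\bar\cC^A$ contains a global minimum;
\item $\bar\cC^A$ contains no spurious local minimum.
\end{enumerate}
For Lebesgue almost every $X$, the same holds if $m=\Omega\big(n\min(n,d)\log(\frac n\varepsilon)\big)$.
\end{thm}

Item (ii) also holds for most non-empty cones, occupied or not, and it does so earlier.

\begin{thm}\label{thm:rare}
Let $\varepsilon\in(0,\frac12]$ and let Assumption~\ref{ass:gp} hold. If $m=\Omega\big(n\max(1,\frac nd)\log(\frac n\varepsilon)\big)$, then $\psp\le\varepsilon$ for any labels and any $\lambda>0$. For Lebesgue almost every $X$, the same holds if $m=\Omega\big(n\log(\frac n\varepsilon)\big)$.
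\end{thm}

Both theorems follow from the estimates
\begin{equation}\label{eq:quant}
\psp\le(5/\kappa)^{4n}e^{-\kappa m/2}\qquad\text{and}\qquad\pgl\ge q^{-n},
\end{equation}
which we prove for $d\ge3$, $n\ge128$ and $m\ge4n$. Here $\kappa=\frac1{64}\min(1,\frac dn)$ under Assumption~\ref{ass:gp}, and $\kappa=\frac1{64}$ for almost every $X$. When $d\le2$ or $n<128$ we have $q=\mathcal O(n)$, with a large constant in the second case, and we fall back on the argument of \citet{bbel}.

Besides Assumption~\ref{ass:gp}, Theorem~\ref{thm:main} differs from the earlier theorem in two ways. Its fraction is taken among occupied cones, and its local minima are those of the training problem and not of its restriction to a cone. Neither change can be avoided: by Theorem~\ref{thm:sharp}, the original formulation can require width about $q\ln(n/\varepsilon)$ even in general position.

Theorem~\ref{thm:rare} covers non-zero orthogonal inputs at width $\mathcal O(n\log(n/\varepsilon))$. This is consistent with the exponential lower bound of \citet[Theorem~3]{bbel} for such data. Between the two thresholds, most closed cones contain no local minimum of either kind.

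\paragraph{Sketch of proof.}
For $r\in\R^n$ let $G_r(w)=\sum_kr_k\sigma(x_k^\top w)$. At a spurious local minimum of \eqref{eq:reg}, every neuron is non-zero and points to a local maximum of $s_iG_r$ on the sphere, where $r$ is the rescaled residual. For \eqref{eq:mn}, a Helly argument provides one multiplier $r$ that works for all but $2n$ neurons. In both cases $r$ can be recovered from the types of $\mathcal O(n)$ neurons, and each remaining neuron must have a type adjacent to one of these local maxima.

The main step shows that, whatever $r$ is, a fraction $\kappa$ of the types fail this test. Up to a sign, at most half of the coordinates of $r$ are positive. The corresponding hyperplanes cut $\R^d$ into cells on which $G_r$ is concave, and each cell holds at most one relevant local maximum. These are too few to touch almost all regions of the full arrangement. A union bound then gives the first estimate in \eqref{eq:quant}. The second holds because $n$ neurons suffice to build a global minimum. \qed

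\section{Is quadratic overparametrization necessary? Case of obtuse data}\label{sec:lower}

For linearly independent inputs, \eqref{eq:quant} gives the conclusion of Theorem~\ref{thm:main} at width $\mathcal O(n^2+\log(1/\varepsilon))$. Slightly opening the angles of an orthogonal dataset shows that this is tight up to a factor $\log n$.

\begin{thm}\label{thm:lower}
Let $n\ge64$ be even and $d\ge n$. Consider linearly independent inputs with Gram matrix $XX^\top=I_n-\frac1{2(n-1)}\one\one^\top$. For any $\lambda>0$, there are constant labels such that, whenever
\[
16n\le m\le\frac{n^2}{\log_2(32n)},
\]
at most a $2^{-n^2/4}$ fraction of the occupied cones have a global minimum in their closure.
\end{thm}

\paragraph{Sketch of proof.}
A global minimum needs $n$ specific neurons, each active on all points but one. At polynomial width, this gives $\pgl\le2^{-n^2+\mathcal O(n\log n)}$. In contrast, spurious local minima can be built from neurons that are active on exactly half of the points. Such types have frequency of order $n^{-1/2}$, which leads to $\psp\ge n^{-\mathcal O(m)}$. \qed

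\section{Counting all activation cones}\label{sec:all}

The proof of \citet{bbel} shows that $\pgl\ge1-\varepsilon$ at width about $q\ln(n/\varepsilon)$. Their lower bound requires $d\ge n$ and has no logarithmic factor; for $d<n$, they support tightness by experiments. Part (b) below closes both gaps. Part (a) is their argument, restated for comparison.

\begin{thm}\label{thm:sharp}
Let $\varepsilon\in(0,\frac12]$, $\lambda>0$ and $m\ge n$.
\begin{enumerate}[(a)]
\item For any data, $\pgl\ge1-\varepsilon$ if $m\ge q\ln(\frac n\varepsilon)$. Under Assumption~\ref{ass:gp}, $q\le2N(n,d)+2$.
\item For every $n\ge1$ and $d\ge2$, there are data satisfying Assumption~\ref{ass:gp}, with $q=2N(n,d)$, such that $\pgl<1-\varepsilon$ if $m<(q-1)\ln(\frac n{2\varepsilon})$.
\end{enumerate}
\end{thm}

For \eqref{eq:reg}, the loss attains its minimum on each closed cone. So a cone without a global minimum has a spurious local minimum in the restricted sense, and (b) applies to both items of the earlier theorem.

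If we count the cones themselves and not their closures, then Assumption~\ref{ass:gp} can be dropped, and the dependence on $n$ and $d$ disappears.

\begin{thm}\label{thm:any}
For any data, any $\lambda>0$ and any $m$, at most a $(3/4)^m$ fraction of the non-empty cones $\cC^A$ contain a local minimum.
\end{thm}

The cones partition the parameter space, so non-differentiable local minima are included in this count. Unlike Theorem~\ref{thm:main}, it does not separate global minima from spurious ones.

\paragraph{Sketch of proofs.}
For Theorem~\ref{thm:sharp}, we take as inputs the successive differences of $n$ unit vectors placed near a short circular arc. Every global minimum then uses these $n$ vectors as neuron directions. For Theorem~\ref{thm:any}, we cover the local minima fractionally by convex problems, each of which is solved in at most one cone. \qed

\section{Conclusion}

For inputs in general position, the worst-case width at which most local minima of the regularized loss become global is $n^2$, up to logarithms. The much larger width $q\ln n$ is the one at which a typical cone starts to contain a global minimum.

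These results concern local minima and the counting measure. They do not bound the number of stationary points, and they give no convergence guarantee for gradient flow, which can miss the global minimum at any width \citep[Theorem~2]{bbel}. We leave open whether Theorem~\ref{thm:main} holds at polynomial width without Assumption~\ref{ass:gp}, and whether it has an analogue for cones weighted by their Gaussian measure.

\appendix

\section{Preliminaries}\label{app:prelim}

Up to a positive factor, both problems minimize
\[
F(\theta)=\ell(f_\theta(X))+\tfrac12\|\theta\|^2.
\]
For \eqref{eq:reg}, $\ell(z)=\|z-y\|^2/(2\lambda n)$. For \eqref{eq:mn}, $\ell(y)=0$ and $\ell=+\infty$ elsewhere. Minima and solutions are always required to have finite value. A uniformly random non-empty cone has independent, uniformly distributed types $A_1,\dots,A_m$.

Let $W_u$ be the set of vectors with pattern $u$. If it is non-empty, its closure $\bar W_u$ is a polyhedral cone on which $\sigma(Xw)=\diag(\one_u)Xw$. To a sequence of types $A$, of any length, we attach the convex problem
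\begin{equation}\tag{$P_A$}
\min\ \ell\Big(\sum_is_i\sigma(X\beta_i)\Big)+\sum_i\|\beta_i\|\qquad\text{over }\beta_i\in\bar W_{u_i}.
\end{equation}
Let $\Psi_s(\beta)$ be the network with neurons $(\beta_i/\sqrt{\|\beta_i\|},\,s_i\sqrt{\|\beta_i\|})$, read as zero when $\beta_i=0$. The map $\Psi_s$ is continuous, it sends the domain of $P_A$ into $\bar\cC^A$, and $F\circ\Psi_s$ is the objective of $P_A$. The next facts are standard \citep{haeffele,pilanci,wang22,mishkin23}; we prove them in the form we need.

\begin{lem}\label{lem:convex}\leavevmode
\begin{enumerate}[(a)]
\item If $\theta\in\bar\cC^A$ is a local minimum, then $|a_i|=\|w_i\|$ for all $i$, and $\beta=(|a_i|w_i)_i$ solves $P_A$.
\item Let $\beta,\beta'$ both minimize $\ell(\sum_iB_i\beta_i)+\sum_i\|\beta_i\|$ over a convex set, for some matrices $B_i$. If $\beta_i$ and $\beta_i'$ are non-zero, they are positively proportional.
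\item For any finite family $(s_i,\beta_i)_i$, there are $t_i\ge0$, at most $n$ of them non-zero, such that $\sum_is_i\sigma(Xt_i\beta_i)=\sum_is_i\sigma(X\beta_i)$ and $\sum_it_i\|\beta_i\|\le\sum_i\|\beta_i\|$.
\item If $m\ge n$, some global minimum has at most $n$ non-zero neurons, and every local minimum with at least $n$ zero neurons is global.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Replacing $(w_i,a_i)$ by $(cw_i,a_i/c)$ preserves $f_\theta$, and optimality at $c=1$ gives $|a_i|=\|w_i\|$. Thus $\theta=\Psi_s(\beta)$, and $\beta$ is a local, hence global, minimizer of $P_A$.

(b) Otherwise the triangle inequality is strict, and $(\beta+\beta')/2$ has a smaller value.

(c) Minimize $\sum_it_i\|\beta_i\|$ over $t\ge0$ subject to the $n$ linear equations, and take a basic optimal solution.

(d) The function $F$ is coercive and lower semicontinuous, so it has a global minimum. By (a) and (c), it has one, $\theta^\star$, with at most $n$ non-zero neurons. If $\theta$ has $n$ zero neurons, form $\sqrt{1-t}\,\theta$ and put the non-zero neurons of $\sqrt t\,\theta^\star$ in the free positions. This network tends to $\theta$ as $t\to0$, and its loss is at most $(1-t)F(\theta)+tF(\theta^\star)$. So $\theta$ is a local minimum only if $F(\theta)=F(\theta^\star)$.
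\end{proof}

Let $m\ge n$. The zero neuron is a limit of neurons of any given type. So $\bar\cC^A$ contains a permutation of $\theta^\star$ whenever the types of the non-zero neurons of $\theta^\star$ all appear in $A$. Here we may assume these types distinct, since adding up the vectors $\beta_i$ of equal type does not increase the objective. There are at most $n$ of them, and therefore
\begin{equation}\label{eq:pgl}
\pgl\ge q^{-n}\qquad\text{and}\qquad\pgl\ge1-ne^{-m/q}.
\end{equation}
The second bound is the coupon collector argument of \citet{bbel}. By Lemma~\ref{lem:convex}(a), no closed cone contains both a global minimum and a spurious local minimum. Hence the fraction of occupied cones that violate (i) or (ii) in Theorem~\ref{thm:main} is $\psp/(\psp+\pgl)$, and $\psp+\pgl\le1$.

A \emph{chamber} is the closure of a region of the arrangement formed by the hyperplanes $x_k^\perp$ with $x_k\neq0$. Each chamber equals $\bar W_u$, where $u$ is the pattern of its interior. Under Assumption~\ref{ass:gp} there are $N=N(n,d)$ chambers. Moreover, for $w\ne0$ the set
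\[
Z(w)=\{k\mid x_k^\top w=0\}
\]
has at most $d-1$ elements and indexes linearly independent inputs. We can thus perturb $w$ into the interior of a chamber without changing its pattern. So every non-empty $\bar W_u$ is a chamber or $\{0\}$, and
\begin{equation}\label{eq:q}
2N\le q\le2N+2,
\end{equation}
with $q=2N$ if the interior of some chamber has pattern $[n]$.

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:rare}}

Assumption~\ref{ass:gp} is in force throughout this section. Recall that $G_r(w)=r^\top\sigma(Xw)$. A unit vector $v$ is a \emph{peak} of $r$ if $G_r(v)=1$ and $G_r(w)\le\|w\|$ on every chamber containing $v$. These chambers cover a neighborhood of $v$, so a peak is a local maximizer of $G_r-\|\cdot\|$. Let $M(r)$ be the number of chambers that contain a peak of $r$. A type $(u,s)$ is \emph{tight} for $r$ if $\bar W_u$ contains a peak of $sr$. There are $M(r)+M(-r)$ tight types.

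\begin{lem}\label{lem:compress}
Let $m\ge4n$. If for every $r\in\R^n$ at most $(1-\kappa)q$ types are tight, then
\[
\psp\le\binom m{4n}2^{4n}(1-\kappa)^{m-4n}.
\]
\end{lem}

\begin{lem}\label{lem:peaks}
Let $d\ge3$ and $n\ge128$. Every $r\in\R^n$ satisfies $\min(M(r),M(-r))\le(1-2\kappa)N$ with $\kappa=\frac1{64}\min(1,\frac dn)$. For almost every $X$, this holds for all $r$ with $\kappa=\frac1{64}$.
\end{lem}

If $d\le2$ or $n<128$, then $q=\mathcal O(n)$. By \eqref{eq:pgl}, the condition $m=\Omega(n\log(n/\varepsilon))$ gives $\pgl\ge1-\varepsilon$, which implies both theorems.

Otherwise, Lemma~\ref{lem:peaks} and \eqref{eq:q} show that at most $(2-2\kappa)N\le(1-\kappa)q$ types are tight. We have $\binom m{4n}(\kappa/2)^{4n}\le(1+\kappa/2)^m\le e^{\kappa m/2}$, so Lemma~\ref{lem:compress} gives
\[
\psp\le\Big(\frac4{\kappa(1-\kappa)}\Big)^{4n}e^{\kappa m/2}e^{-\kappa m}\le(5/\kappa)^{4n}e^{-\kappa m/2}.
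\]
Together with \eqref{eq:pgl}, this proves \eqref{eq:quant}. In particular $\psp\le\varepsilon$ once $m\ge\frac2\kappa(4n\ln\frac5\kappa+\ln\frac1\varepsilon)$, which yields Theorem~\ref{thm:rare}. Likewise $\psp\le\varepsilon\pgl$ once
\begin{equation}\label{eq:width}
m\ge\frac2\kappa\Big(n\ln q+4n\ln\frac5\kappa+\ln\frac1\varepsilon\Big).
\end{equation}
Since $N\le\min(2^n,2n^{d-1})$, we have $\ln q=\mathcal O(\min(n,d\log n))$. For $\kappa=\frac1{64}$, the right side of \eqref{eq:width} is $\mathcal O(n\min(n,d\log n)+\log\frac1\varepsilon)$. For $\kappa=\frac d{64n}$ with $d<n$, it is $\mathcal O(n^2\log n+n\log\frac1\varepsilon)$. This yields Theorem~\ref{thm:main}. \qed

\subsection{Proof of Lemma~\ref{lem:compress}}

We use the following consequence of Helly's theorem.
\begin{quote}
(H) If $r$ is the least-norm point of a non-empty intersection of finitely many closed convex subsets of $\R^n$, then it is the least-norm point of the intersection of at most $n$ of them.
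\end{quote}
For $r=0$, take the empty subfamily. Otherwise, add to the family the open ball of radius $\|r\|$ around the origin. By Helly's theorem, some subfamily of at most $n+1$ sets has empty intersection, and it must include the ball.

Let $\theta\in\bar\cC^A$ be a spurious local minimum and $\beta_i=|a_i|w_i$. Put $S=\{i\mid\beta_i\ne0\}$ and $v_i=\beta_i/\|\beta_i\|$ for $i\in S$. Lemma~\ref{lem:convex}(a,d) gives $|[m]\setminus S|<n$. For $i\in S$ and a chamber $C\ni v_i$, define the closed convex sets
\[
K_i(C)=\{r\mid s_iG_r(v_i)=1\text{ and }s_iG_r(w)\le\|w\|\text{ for all }w\in C\},\qquad K_i=\bigcap_{C\ni v_i}K_i(C).
\]
Thus $r\in K_i$ exactly when $v_i$ is a peak of $s_ir$. The set $K_i$ depends only on $(s_i,v_i)$.

\emph{Step 1: a multiplier for each choice of chambers.}
Choose a chamber $C_i\ni v_i$ for each $i\in S$. Let $A'$ be obtained from $A$ by replacing $u_i$ with the pattern of the interior of $C_i$, for $i\in S$. Then $\theta\in\bar\cC^{A'}$, so $\beta$ solves $P_{A'}$. Hence there is $r\in\R^n$ such that $\beta$ minimizes $\sum_i(\|\beta_i\|-s_iG_r(\beta_i))$ over the product of the cones of $P_{A'}$. For \eqref{eq:reg}, take $r=-\nabla\ell(f_\theta(X))$. For \eqref{eq:mn}, take a Lagrange multiplier of the interpolation constraint. It exists because the norm objective is finite and convex and all constraints are affine \citep[Theorem~28.2]{rockafellar}. By homogeneity each summand has minimum $0$, so $r\in\bigcap_{i\in S}K_i(C_i)$.

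\emph{Step 2: one multiplier for almost all neurons.}
Among the finitely many choices $(C_i)_{i\in S}$, fix one for which the least-norm point $r^0$ of $\bigcap_{i\in S}K_i(C_i)$ has the largest norm. By (H), $r^0$ is the least-norm point of $K=\bigcap_{i\in E}K_i(C_i)$ for some $E\subseteq S$ with $|E|\le n$. Take $i\in S\setminus E$ and replace $C_i$ by any chamber $C\ni v_i$. The new least-norm point lies in $K$ and has norm at most $\|r^0\|$, so it equals $r^0$. Hence $r^0\in K_i(C)$. This shows that $\bigcap_{i\in S\setminus E}K_i$ is non-empty.

\emph{Step 3: compression.}
Let $r$ be the least-norm point of $\bigcap_{i\in S\setminus E}K_i$. By (H), it is the least-norm point of $\bigcap_{j\in J}K_j$ for some $J\subseteq S\setminus E$ with $|J|\le n$. Apply Lemma~\ref{lem:convex}(c) to the neurons outside $J$. This gives a solution of $P_A$ that agrees with $\beta$ on $J$ and is supported on $I\cup J$, where $|I|\le n$. Choose
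\[
B\supseteq I\cup J\cup E\cup([m]\setminus S)\qquad\text{with }|B|=4n,
\]
and write $A_B=(A_i)_{i\in B}$. Our solution, restricted to $B$, solves $P_{A_B}$. By Lemma~\ref{lem:convex}(b), for each $j\in J$, all solutions of $P_{A_B}$ with a non-zero $j$-th component give that component the direction $v_j$.

So $A_B$ and $J$ determine $(s_j,v_j)_{j\in J}$, and hence $r$. Write $r=\rho_{B,J}(A_B)$, where the function $\rho_{B,J}$ does not depend on $\theta$ and is set to $0$ wherever this recipe is undefined. Every $i\notin B$ lies in $S\setminus E$, so $v_i\in\bar W_{u_i}$ is a peak of $s_ir$. That is, $A_i$ is tight for $\rho_{B,J}(A_B)$.

\emph{Step 4: union bound.}
Fix $J\subseteq B\subseteq[m]$ with $|B|=4n$, and draw $A$ uniformly. Given $A_B$, the other $m-4n$ types are independent and uniform. They are all tight for $\rho_{B,J}(A_B)$ with probability at most $(1-\kappa)^{m-4n}$. There are $\binom m{4n}2^{4n}$ pairs $(B,J)$, which proves the lemma. \qed

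\subsection{Proof of Lemma~\ref{lem:peaks}}

Replacing $r$ by $-r$ if needed, assume that $P=\{k\mid r_k>0\}$ has size $p\le n/2$, and put $t=n-p$. We bound $M=M(r)$. If $p=0$, then $G_r\le0$ and $M=0$, so let $p\ge1$. Call \emph{cells} the open regions of the arrangement $(x_k^\perp)_{k\in P}$. There are $N(p,d)\le2^p$ of them. We first record three facts.

\begin{enumerate}[(F1)]
\item \emph{Every peak lies in a cell.} Let $v$ be a peak and $k\in Z(v)$. Choose $z$ with $x_k^\top z=1$ and $x_j^\top z=0$ for the other $j\in Z(v)$. Near $\tau=0$, the function $G_r(v+\tau z)-\|v+\tau z\|$ equals $r_k\sigma(\tau)$ plus a differentiable function. It has a local maximum at $0$, so $r_k\le0$.
\item \emph{A cell contains at most one peak.} The function $G_r$ is concave on each cell. If $v\ne v'$ were peaks in one cell, every $w$ strictly between them would satisfy $G_r(w)\ge1>\|w\|$. This is impossible for $w$ near $v$.
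\item \emph{A peak $v$ lies in at most $2^{|Z(v)|}$ chambers, and $|Z(v)|\le\min(t,d-1)$.} Indeed, these chambers agree on all signs outside $Z(v)$, and $Z(v)\cap P=\emptyset$ by (F1).
\end{enumerate}

Write $\Bin(j)$ for a binomial variable with parameters $(j,\frac12)$, so that $N(j,b)=2^j\,\bP(\Bin(j-1)\le b-1)$. Hoeffding's inequality reads $\bP(\Bin(j)\ge j/2+\tau)\le e^{-2\tau^2/j}$ for $\tau\ge0$.

\paragraph{Case 1: $d\ge5n/8$.}
Here $1-2^{-n}N=\bP(\Bin(n-1)\ge d)\le e^{-n/32}\le\frac1{16}$. Let $\Pi$ be the orthogonal projection onto $L=\bigcap_{k\notin P}x_k^\perp$. Consider a peak $v$ with $|Z(v)|=t$, that is $v\in L$, and let $\chi\in\{0,1\}^P$ be the activation vector of its cell. The first-order condition at $v$ along $L$ gives $v=\Pi\sum_{k\in P}\chi_kr_kx_k$. So $\chi$ is a zero of the polynomial
\[
\chi\mapsto\Big\|\Pi\sum_{k\in P}\chi_kr_kx_k\Big\|^2-1,
\]
which has degree at most $2$ and is non-zero at $\chi=0$. A polynomial of degree at most $2$ that does not vanish identically on the Boolean cube is non-zero on at least a quarter of it \citep{nisan}. By (F2), at most $\frac342^p$ peaks have $|Z(v)|=t$, out of at most $2^p$ peaks in total. By (F3),
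\[
M\le\tfrac342^p\,2^t+\tfrac142^p\,2^{t-1}=\tfrac782^n\le\tfrac{14}{15}N.
\]

\paragraph{Case 2: $n/2\le d<5n/8$.}
Here $N\ge2^{n-1}$. We count the peaks with $|Z(v)|\ge t-1$. There are none unless $t\le d$, in which case $p\ge n-d>3n/8$. Each such peak lies in one of $t$ subspaces of dimension $d-t+1$, obtained by intersecting $t-1$ of the hyperplanes $x_k^\perp$ with $k\notin P$. The number of cells that meet one such subspace is at most
\[
N(p,d-t+1)=2^p\,\bP\big(\Bin(p-1)\ge n-d-1\big)\le2^p\exp\Big(-\frac{2(n/8-1/2)^2}{n/2}\Big)\le2^pe^{1/2-n/16}.
\]
We used the symmetry of the binomial law and $n-d-1-\frac{p-1}2\ge\frac n8-\frac12$. For $n\ge128$ we have $ne^{1/2-n/16}\le\frac18$. By (F2), at most $2^p/8$ peaks have $|Z(v)|\ge t-1$, and so
\[
M\le2^p\,2^{t-2}+\tfrac182^p\,2^t=\tfrac382^n\le\tfrac34N.
\]

\paragraph{Case 3: $n\ge2d+1$.}
Let $h=\lfloor n/2\rfloor$, so that $h\ge\max(p,d)$. By (F1)--(F3), $M\le2^{d-1}N(h,d)$. It suffices to show that
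\begin{equation}\label{eq:gap}
N-2^{d-1}N(h,d)\ge\frac d{32n}N.
\end{equation}
Pascal's rule gives $N(j+1,b)=N(j,b)+N(j,b-1)$, where $N(j,b)=0$ for $b\le0$. So $\Delta(j,b)=N(2j,b)-2^{b-1}N(j,b)$ satisfies
\[
\Delta(j+1,b)=\Delta(j,b)+2\Delta(j,b-1)+N(2j,b-2),\qquad\Delta(j,0)=\Delta(j,j)=0.
\]
By induction on $j$, we have $\Delta(j,b)\ge0$ for $0\le b\le j$, and consequently $\Delta(h,d)\ge\sum_{j=d}^{h-1}N(2j,d-2)$. It follows that
\begin{equation}\label{eq:tele}
N(n,d-1)-N(2d,d-1)=\sum_{j=2d}^{n-1}N(j,d-2)\le3\Delta(h,d)+\big(N-N(2h,d)\big)\le3\big(N-2^{d-1}N(h,d)\big).
\end{equation}
In the middle step, we paired the terms using $N(2j+1,d-2)\le2N(2j,d-2)$. For odd $n$, the unpaired term is $N(2h,d-2)\le N(2h,d-1)=N-N(2h,d)$.

Next, for $2\le b\le j$, the identity $\binom{j-1}{b-1}=\frac{j-b+1}{b-1}\binom{j-1}{b-2}$ implies
\begin{equation}\label{eq:ratio}
N(j,b-1)\ge\frac{b-1}jN(j,b).
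\end{equation}
Taking $(j,b)=(2d,d-1)$ and using $d\ge3$, we get
\[
N(n,d-1)\ge N(2d,d-1)+N(2d,d-2)\ge\tfrac76N(2d,d-1).
\]
The left side of \eqref{eq:tele} is therefore at least $\frac17N(n,d-1)$, which is at least $\frac{d-1}{7n}N$ by \eqref{eq:ratio}. Since $\frac{d-1}{21}\ge\frac d{32}$ for $d\ge3$, this proves \eqref{eq:gap} and the first claim of the lemma.

For the second claim, only Case 3 needs to be improved. We use the following lemma.

\begin{lem}\label{lem:generic}
Let $n\ge d\ge2$. For almost every $X$ and every $r\in\R^n$, at most $2n$ unit vectors $v$ satisfy both $|Z(v)|=d-1$ and $G_r(v)=1$.
\end{lem}

For such $X$, facts (F1)--(F3) give $M\le2^{d-2}(N(h,d)+2n)$. Moreover $N(h,d)\ge N(h,3)=h^2-h+2\ge4n$. Using \eqref{eq:gap}, we conclude that $M\le\frac342^{d-1}N(h,d)\le\frac34N$. \qed

\subsection{Proof of Lemma~\ref{lem:generic}}

Let $\cB$ be the set of matrices in general position for which the conclusion fails. It is semialgebraic, hence measurable. Fix $X$ in general position, and let $V$ be its finite set of unit vectors with $|Z(v)|=d-1$. For an invertible $Q\in\R^{d\times d}$, the corresponding vectors for the data $XQ^{-1}$ are $Qv/\|Qv\|$ with $v\in V$. So if $XQ^{-1}\in\cB$, there are pairwise non-parallel $v_0,\dots,v_n\in V$ and some $r$ with
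\[
r^\top\sigma(Xv_j)=\|Qv_j\|\qquad\text{for }j=0,\dots,n.
\]
For each such tuple in $V$, fix a non-trivial relation $\sum_jc_j\sigma(Xv_j)=0$ in $\R^n$, independently of $Q$. The equations above force $\phi(Q)=\sum_jc_j\|Qv_j\|$ to vanish.

The function $\phi$ is continuous on $\R^{d\times d}$ and is not identically zero. Indeed, for $Q=e_1z^\top$ it equals $\sum_jc_j|z^\top v_j|$, which is not differentiable at a generic $z\in v_j^\perp$ when $c_j\ne0$. Also, $\phi$ is real analytic outside finitely many subspaces of codimension $d\ge2$, whose complement is connected and dense. So the zero set of $\phi$ is null.

Thus, for almost every $X$, we have $XQ^{-1}\notin\cB$ for almost every $Q$. By Fubini's theorem, $\{X\mid XQ^{-1}\in\cB\}$ is null for some invertible $Q$, and so $\cB$ is null. \qed

\section{Proof of Theorem~\ref{thm:lower}}

In this section and the next, formulas that involve $\lambda$ apply to \eqref{eq:mn} with $\lambda$ replaced by $0$. With this convention, for every $\gamma>0$,
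\begin{equation}\label{eq:zstar}
z\mapsto\ell(z)+\one^\top z/\gamma\quad\text{has the unique minimizer}\quad y-(\lambda n/\gamma)\one.
\end{equation}
For $u\subseteq[n]$, let $g_u=\sum_{k\in u}x_k$. Both of our lower bounds use the next description of global minima.

\begin{lem}\label{lem:certificate}
Suppose the inputs are non-zero. Let $\gamma=\max_u\|g_u\|$, and let $\cU$ be the set of maximizers.
\begin{enumerate}[(a)]
\item For $u\in\cU$, we have $x_k^\top g_u>0$ if $k\in u$, and $x_k^\top g_u<0$ otherwise.
\item Suppose that $|\cU|=n\le m$, that the vectors $(\sigma(Xg_u))_{u\in\cU}$ are linearly independent, and that $z^\star=y-(\lambda n/\gamma)\one$ is a combination of them with positive coefficients. Then $\bar\cC^A$ contains a global minimum if and only if all the types $(u,+1)$ with $u\in\cU$ appear in $A$.
\end{enumerate}
\end{lem}

Put $\eta=\frac1{2(n-1)}$. The Gram matrix is positive definite because $\eta n<1$, so such inputs exist, and $q=2^{n+1}$. For $u\ne\emptyset$ we have $Xg_u=\one_u-\eta|u|\one$. Hence $g_u$ is interior to $W_u$, and
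\[
\sigma(Xg_u)=(1-\eta|u|)\one_u,\qquad\|g_u\|^2=|u|(1-\eta|u|).
\]
The norm is largest exactly when $|u|=n-1$. Let $\gamma'<\gamma$ be its value for $|u|=n/2$, and choose the labels $y=(1+\lambda n/\gamma')\one$.

\paragraph{Global minima.}
The vector $z^\star$ is a positive multiple of $\one=\frac1{n-1}\sum_{|u|=n-1}\one_u$, and these $n$ indicators are linearly independent. Lemma~\ref{lem:certificate}(b) applies. A union bound over the positions of the $n$ required types gives $\pgl\le(m2^{-n-1})^n$.

\paragraph{Spurious local minima.}
Suppose that every type in $A$ has $s_i=+1$ and $|u_i|=n/2$. Put $\xi_i=2\one_{u_i}-\one$, and suppose that
\begin{equation}\label{eq:positive}
\sum_ic_i\xi_i=0\qquad\text{for some }c_1,\dots,c_m>0.
\end{equation}
Then $\sum_ic_i\one_{u_i}$ is a positive multiple of $\one$. After scaling $c$, the network $\theta=\Psi_s((c_ig_{u_i})_i)$ has $f_\theta(X)=\one$, and it is interior to $\cC^A$. Every $\theta'\in\cC^A$ satisfies
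\[
\one^\top f_{\theta'}(X)=\sum_ia_i'\,g_{u_i}^\top w_i'\le\frac{\gamma'}2\|\theta'\|^2,
\]
with equality at $\theta$. By \eqref{eq:zstar},
\[
F(\theta')\ge\ell(f_{\theta'}(X))+\one^\top f_{\theta'}(X)/\gamma'\ge\ell(\one)+n/\gamma'=F(\theta).
\]
So $\theta$ is a local minimum, and it is spurious by Lemma~\ref{lem:certificate}(b).

\paragraph{Counting.}
A uniform type has $s=+1$ and $|u|=n/2$ with probability $\binom n{n/2}2^{-n-1}\ge(8n)^{-1/2}$. Condition on this event for all $m$ types. The $\xi_i$ are then independent and uniform among the sign vectors in $\one^\perp$.

Such a vector $\xi$ avoids any given proper subspace of $\one^\perp$ with probability at least $\frac14$. To see this, take a non-zero $z\in\one^\perp$ orthogonal to the subspace, and indices with $z_j\ne z_k$. The coordinates $j$ and $k$ of $\xi$ differ with probability at least $\frac12$. On that event, swapping them is a measure-preserving involution that changes $z^\top\xi$.

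The expected number of samples needed to span $\one^\perp$ is thus at most $4n$. By Markov's inequality, with probability at least $\frac14$, both $\xi_1,\dots,\xi_{8n}$ and $\xi_{8n+1},\dots,\xi_{16n}$ span $\one^\perp$. Each $\xi_i$ is then in the span of the others, so some linear relation among all the $\xi_i$ has no zero coefficient.

We now flip signs, as in \citet{wendel}. The distribution and the spanning event are invariant under the $2^m$ maps $(\xi_i)_i\mapsto(\pm\xi_i)_i$. On the spanning event, at least one of these maps makes all coefficients of the relation positive. So \eqref{eq:positive} has conditional probability at least $2^{-m-2}$, and
\[
\psp\ge\tfrac14(32n)^{-m/2}\ge2^{-n^2/2-2}.
\]
As $m\le n^2$ and $n\ge64$, we obtain $\pgl/\psp\le n^{2n}2^{-n^2/2}\le2^{-n^2/4}$. \qed

\subsection{Proof of Lemma~\ref{lem:certificate}}

(a) Expand $\|g_u-x_k\|^2\le\|g_u\|^2$ for $k\in u$, and $\|g_u+x_k\|^2\le\|g_u\|^2$ for $k\notin u$.

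(b) We have $\one^\top\sigma(Xw)=\max_ug_u^\top w\in[0,\gamma\|w\|]$. So every neuron satisfies $a\,\one^\top\sigma(Xw)\le\frac\gamma2(a^2+\|w\|^2)$. Equality holds exactly when the neuron is zero, or when $a=\|w\|$ and $w$ is a positive multiple of some $g_u$ with $u\in\cU$. Summing over the neurons and using \eqref{eq:zstar},
\[
F(\theta)\ge\ell(f_\theta(X))+\one^\top f_\theta(X)/\gamma\ge\ell(z^\star)+\one^\top z^\star/\gamma.
\]
Equality holds throughout exactly when all neurons have this form and $f_\theta(X)=z^\star$. By hypothesis, this is achieved with one neuron for each $u\in\cU$ and all other neurons zero, which proves sufficiency. Conversely, by linear independence, every global minimum has a positive neuron in each direction $g_u$ with $u\in\cU$. By (a), such a neuron lies in the closure of the type $(u,+1)$ and of no other type. \qed

\section{Proof of Theorem~\ref{thm:sharp}}

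Part (a) follows from \eqref{eq:pgl} and \eqref{eq:q}. For part (b), given unit vectors $v_1,\dots,v_n\in\R^d$, put $v_0=0$ and $x_k=v_k-v_{k-1}$. Then $g_{[k]}=v_k$.

First take $v_k=\cos(\varphi_k)e_1+\sin(\varphi_k)e_2$ with $0=\varphi_1<\dots<\varphi_n<\pi/3$. The polar angles of $x_1,\dots,x_n$ increase within $[0,5\pi/6)$. By Lemma~\ref{lem:certificate}(a), each $u\in\cU$ is cut out by a half-plane, so it is a prefix or a suffix of $[n]$. Non-empty prefixes have $\|g_u\|=1$, while proper suffixes have $\|g_u\|=\|v_n-v_k\|<1$. Hence $\gamma=1$ and $\cU=\{[1],\dots,[n]\}$. This remains true for all nearby unit vectors, because the prefix sums keep norm $1$ and all other subset sums keep norm below $1$.

Some nearby choice satisfies Assumption~\ref{ass:gp}. Indeed, for $T\subseteq[n]$ of size $\min(n,d)$, the Gram determinant of $(x_k)_{k\in T}$ is a real analytic function on a connected product of spheres. It is not identically zero: the sphere lies in no proper affine subspace, so we can pick the $v_k$ in order, keeping each $x_k$ with $k\in T$ outside the span of the earlier ones indexed by $T$. Its zero set is therefore null. Fix a nearby choice that avoids these finitely many zero sets.

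By Lemma~\ref{lem:certificate}(a), the support of $\sigma(Xv_k)$ is exactly $[k]$, so these $n$ vectors are linearly independent. Also $v_n$ is interior to $W_{[n]}$, so $q=2N(n,d)$. Take the labels
\[
y=\lambda n\one+\sum_{k=1}^n\sigma(Xv_k).
\]
By Lemma~\ref{lem:certificate}(b), $\pgl$ is the probability that $m$ uniform draws among $q$ types include $n$ specified ones. The numbers of draws of the different types are negatively associated \citep{dubhashi}, so this probability is at most the product of the $n$ individual probabilities. If $m<(q-1)\ln(\frac n{2\varepsilon})$, we obtain
\[
\pgl\le\big(1-(1-1/q)^m\big)^n\le\exp\big(-ne^{-m/(q-1)}\big)<e^{-2\varepsilon}\le1-\varepsilon,
\]
where the last step uses $\varepsilon\le\frac12$. \qed

\section{Proof of Theorem~\ref{thm:any}}

The counting below is modeled on the fractional bound of \citet{shannon} for zero-error capacity. The unconstrained neurons that appear in it are gated ReLUs \citep[see][]{mishkin22}.

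Call a chamber \emph{live} if $w\mapsto\sigma(Xw)$ is not identically zero on it, and let $N'$ be the number of live chambers. We claim that $q\ge2(N'+1)$. Interiors of distinct chambers have distinct patterns, so this is clear if some chamber is not live. Otherwise, no $w$ has negative inner product with all non-zero inputs, and so no $w$ has positive inner product with all of them. The pattern $[n]$ of $w=0$ is then an additional one.

We introduce \emph{tags}. The tag $0$ has weight $1$. For each live chamber $C$, the three tags $(C,+1)$, $(C,-1)$ and $(C,*)$ have weight $\frac12$ each. The total weight is $1+\frac32N'\le\frac34q$. A sequence of $m$ tags is given the product of their weights.

Consider a local minimum. A zero neuron \emph{accepts} the tag $0$. A non-zero neuron $(w,a)$ has $|a|=\|w\|>0$. It also has $\sigma(Xw)\ne0$, since otherwise shrinking it would decrease $F$. So all chambers containing $w$ are live. This neuron accepts $(C,\sign a)$ for each chamber $C\ni w$, and it also accepts $(C,*)$ if $w$ is interior to $C$. A point that is interior to no chamber lies in at least two. Hence every neuron accepts tags of total weight at least $1$, and every local minimum accepts tag sequences of total weight at least $1$.

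We now show that two local minima accepting the same sequence lie in the same cone. Let $D_i=\diag(\one_u)$, where $u$ is the pattern of the interior of the chamber $C_i$ in the $i$-th tag, and let $D_i=0$ for the tag $0$. Consider the convex problem
\[
\min\ \ell\Big(\sum_iD_iXb_i\Big)+\sum_i\|b_i\|,
\]
where $b_i$ ranges over $\{0\}$, $C_i$, $-C_i$ or $\R^d$ for the tags $0$, $(C_i,+1)$, $(C_i,-1)$ or $(C_i,*)$ respectively. Let $\theta$ be a local minimum that accepts the sequence, with signs $s_i$, and put $b_i=a_iw_i$. Every admissible $b'$ close to $b$ has $s_ib_i'\in C_i$ for each non-zero tag. Its objective value is thus $F(\Psi_s((s_ib_i')_i))$, the loss of a network close to $\theta$. So $b$ is a local minimizer, and it solves the convex problem.

If $\theta'$ is a second such local minimum, it has the same zero neurons. For the other indices, Lemma~\ref{lem:convex}(b) shows that $a_iw_i$ and $a_i'w_i'$ are positively proportional. The signs of $a_i$ and $a_i'$ agree. For the tags $(C_i,\pm1)$ this is immediate. For $(C_i,*)$, opposite signs would put both $w_i$ and $-w_i$ in the interior of a live chamber, on which some $x_k^\top w$ is strictly positive. Hence the neurons of $\theta$ and $\theta'$ have the same types.

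Pick one local minimum in each cone that contains one. They accept pairwise disjoint sets of sequences, each of weight at least $1$. The number of such cones is therefore at most $(\frac34q)^m$. \qed

\end{document}
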